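\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\Expl}{\operatorname{Expl}}

\title{MF-OMO Revisited: A Short Proof of the\\ Optimization Formulation of Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Guo, Hu and Zhang that the Nash equilibria of a finite discrete-time mean-field game correspond to the zeros of a bounded optimization problem, MF-OMO. The proof consists of one inner product and one backward recursion. It uses no linear program, no duality theorem and no dynamic programming principle. It also gives the sharp bound on the slack variable. This corrects the originally stated bound, which is valid for rewards of one sign but can fail for signed rewards. The same inner product yields the approximate form of the equivalence, with a constant that no longer depends on the number of actions.
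\end{abstract}

\section{Introduction}

Mean-field games \cite{HMC,LL} model a large population of interacting players by a single player who faces the distribution of the others. At a Nash equilibrium, her policy is a best response to this distribution and also reproduces it. A game may have many equilibria, so it is useful to describe all of them at once.

For games with finitely many states, actions and time steps, Guo, Hu and Zhang \cite{GHZ} gave such a description. Their main result, \cite[Theorem 5]{GHZ}, identifies the equilibria with the zeros of a nonnegative function on a compact convex set. They call its minimization MF-OMO (Mean-Field Occupation Measure Optimization).\footnote{Statement numbers and constants refer to the arXiv version of \cite{GHZ}. No claim is made about the constants in other versions or expositions.}

Their proof has four stages. The player's Markov decision process (MDP) is replaced by a linear program (Lemma 2 there). The equilibrium conditions are transferred to that program (Lemma 3). Strong duality supplies multipliers of unknown size (Theorem 4). Finally, these are exchanged for bounded ones, by an inductive comparison with the optimal value function and a second duality argument (Proposition 6 and Corollary 7).

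\paragraph{Our work and approach.}
We prove the equivalence directly (Theorem \ref{thm:main}). The second term of the MF-OMO objective, when it vanishes, makes the reward of every policy equal to a constant minus the expected total of a nonnegative cost $z$. At a zero of the objective the population pays no cost, so it cannot do better. Conversely, back-substitution gives a cost $z$ for which some action is free in every state, so a best response pays nothing. This cost is bounded by construction. The complete proof is Section \ref{sec:proofmain}, and it invokes no outside result.

One constant in the original statement needs correction. The constraint $\mathbf 1^\top z\le SA(T^2+T+2)r_{\max}$ can exclude an equilibrium when the rewards take both signs. Replacing $T^2+T+2$ by $T^2+3T+2$ always suffices. We prove the theorem with the sharp bound. This gives the original statement for all rewards of one sign, and for every size $(S,A,T)$ at which it is true; Proposition \ref{prop:sharp} gives a counterexample at every other size.

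The method also shortens the passage from approximate zeros to approximate equilibria (Theorem \ref{thm:approx}). The perturbed linear programs and the MDP perturbation lemma used for \cite[Theorem 8]{GHZ} are not needed, and the constant improves. We do not revisit the algorithmic results of \cite{GHZ}.

\paragraph{Related work.}
Linear programs for MDPs go back to Manne \cite{Manne}; see also \cite{Puterman}. Filar, Schultz, Thuijsman and Vrieze \cite{FSTV} described stationary equilibria of stochastic games as global optima of nonlinear programs. Continuous-time counterparts of the equivalence appear in \cite{GHZZ,BHZ}. Both papers obtain sufficiency by verification, and \cite{BHZ} avoids the dynamic programming principle.

Our two ingredients are classical. The recursion is Bellman's \cite{Bellman}. The identity \eqref{eq:cost} is the reduced-cost identity of linear programming, which also underlies reward shaping \cite{NHR} and the performance difference lemma \cite{KL}. A special case occurs in the proof of \cite[Theorem 9]{GHZ}.

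The closest work is the monograph of Guo and Lauri\`ere \cite{GL}. Its Proposition 1.2 proves the same identity by telescoping, and obtains strong duality for MDPs from the Bellman equations and a greedy policy. Both the identity and the greedy policy are used below. The monograph also relies on the dynamic programming principle and on the equivalence of an MDP with a linear program, and it reaches MF-OMO through strong duality and the KKT system \cite[Section 3.6]{GL}. For the exact equivalence, our simplification is the removal of these steps; the ingredients that remain are not new.

\section{Problem setup}

We use the model of \cite{GHZ}. The state space $\mathcal S$ has $S$ elements, the action space $\mathcal A$ has $A$ elements, the times are $t=0,\dots,T$, and the initial state has law $\mu_0$. A \emph{flow} is a sequence $L=(L_0,\dots,L_T)$ of probability vectors on $\mathcal S\times\mathcal A$, viewed as one vector in $\mathbb R^{SA(T+1)}$. The transition probabilities are $P_t(s'|s,a,L_t)$ and the rewards are $r_t(s,a,L_t)$. The only assumption is that the rewards are bounded. Taking suprema and infima over all arguments, put
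\[
r_{\max}=\sup|r|,\qquad \omega=\sup r-\inf r\le 2r_{\max}.
\]
For $x_t\in\mathbb R^{SA}$, write
\[
(Zx_t)(s)=\sum_a x_t(s,a),\qquad
(W_t^Lx_t)(s')=\sum_{s,a}x_t(s,a)P_t(s'|s,a,L_t).
\]

A \emph{policy} $\sigma$ specifies a distribution $\sigma_t(\cdot|s)$ on $\mathcal A$ for each $t$ and $s$. When a player uses $\sigma$ against the flow $L$, the laws of her state-action pairs form a flow $d=d^{\sigma,L}$, her \emph{occupation measure}. It is determined by
\begin{equation}\label{eq:forward}
d_0(s,a)=\sigma_0(a|s)\,\mu_0(s),\qquad
d_{t+1}(s,a)=\sigma_{t+1}(a|s)\,(W_t^Ld_t)(s).
\end{equation}
Her expected total reward is
\[
V^\sigma(L)=-c_L^\top d^{\sigma,L},\qquad\text{where } (c_L)_t(s,a)=-r_t(s,a,L_t).
\]

\begin{definition}[Nash equilibrium]
A policy $\pi$ and a flow $L$ form a Nash equilibrium if
\begin{itemize}
\item[1)] (Optimality) $V^\pi(L)\ge V^\sigma(L)$ for every policy $\sigma$;
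\item[2)] (Consistency) $L=d^{\pi,L}$.
\end{itemize}
\end{definition}

\section{MF-OMO: The equivalence and its sharp bound}

\paragraph{Policies of a flow.}
For a flow $x$, let $\Pi(x)$ be the set of policies $\sigma$ such that
\[
x_t(s,a)=\sigma_t(a|s)\,(Zx_t)(s)\qquad\text{for all }t,s,a.
\]
Thus $\sigma_t(\cdot|s)$ is the normalization of $x_t(s,\cdot)$ when this vector is nonzero, and is arbitrary otherwise.

\paragraph{The optimization problem.}
As in \cite{GHZ}, define a matrix $A_L$ and a vector $b\in\mathbb R^{S(T+1)}$ by
\[
A_Lx=\bigl(W_0^Lx_0-Zx_1,\ \dots,\ W_{T-1}^Lx_{T-1}-Zx_T,\ Zx_0\bigr),\qquad
b=(0,\dots,0,\mu_0).
\]
Given $R\ge0$, consider the following problem in $y\in\mathbb R^{S(T+1)}$, $z\in\mathbb R^{SA(T+1)}$ and a flow $L$:
\begin{equation}\label{eq:omo}\tag{MF-OMO}
\begin{array}{ll}
\text{minimize} & f(y,z,L)=\|A_LL-b\|_2^2+\|A_L^\top y+z-c_L\|_2^2+z^\top L\\[4pt]
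\text{subject to} & z\ge0,\quad \mathbf 1^\top z\le R,\quad
\|y\|_2\le Y:=\tfrac12S(T+1)(T+2)r_{\max}.
\end{array}
\end{equation}
All three terms of $f$ are nonnegative on the feasible set. The problem of \cite{GHZ} is the case $R=R_0$, and the sharp bound will be $R_\star$, where
\[
R_0=SA(T^2+T+2)\,r_{\max},\qquad
R_\star=\tfrac12(A-1)(T+1)\bigl(2S+(S-1)T\bigr)\,\omega.
\]

\begin{theorem}\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] For any $R$, if $(y,z,L)$ is feasible for \eqref{eq:omo} and $f(y,z,L)=0$, then $(\pi,L)$ is a Nash equilibrium for every $\pi\in\Pi(L)$.
\item[(ii)] Let $R\ge R_\star$. If $(\pi,L)$ is a Nash equilibrium, then $\pi\in\Pi(L)$, and there are $y,z$ such that $(y,z,L)$ solves \eqref{eq:omo} with $f(y,z,L)=0$.
\end{itemize}
\end{theorem}

\paragraph{The bound on $z$.}
Since $R_\star\le\frac12SA(T+1)(T+2)\omega$, the choice $R=SA(T^2+3T+2)r_{\max}$ works for every game. The original choice $R=R_0$ is covered in two cases.

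First, if the rewards have one sign, then $\omega\le r_{\max}$, and $R_\star\le R_0$ follows from $\frac12(T+1)(T+2)\le T^2+T+2$. Any game can be put in this form, without changing its equilibria, by adding a constant to the rewards.

Second, $R_\star\le R_0$ for arbitrary rewards whenever
\begin{equation}\label{eq:size}
(A-1)(T+1)\bigl(2S+(S-1)T\bigr)\le SA(T^2+T+2).
\end{equation}
This holds in particular if $S=1$, $A=1$ or $T=0$. When \eqref{eq:size} fails, the next result shows that the statement with $R=R_0$ is false, even if the minimum is not required to be zero.

\begin{proposition}\label{prop:sharp}
Let $S,A\ge2$, $T\ge1$ and $0\le R<(A-1)(T+1)(2S+(S-1)T)$. There is a game with smooth data and $r_{\max}=1$ that has a Nash equilibrium $(\pi,L)$ for which no triple $(y,z,L)$ is a minimizer of \eqref{eq:omo}.
\end{proposition}

\begin{remark}
The discrepancy comes from a summation. The entrywise bounds $2(T+1-t)r_{\max}$ given after \cite[Corollary 7]{GHZ} add up to $SA(T^2+3T+2)r_{\max}$ rather than $R_0$.
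\end{remark}

\section{Connecting approximate zeros with approximate equilibria}

For a policy $\pi$, let $\Gamma(\pi)$ be the unique flow $K$ with $K=d^{\pi,K}$; it is computed forward in time from \eqref{eq:forward}. The \emph{exploitability} of $\pi$ is
\[
\Expl(\pi)=\max_\sigma V^\sigma(\Gamma(\pi))-V^\pi(\Gamma(\pi)).
\]

\begin{theorem}\label{thm:approx}\leavevmode
\begin{itemize}
\item[(i)] Suppose that, for all $t,s,a$ and all flows $K,L$,
\begin{align*}
\|P_t(\cdot|s,a,K_t)-P_t(\cdot|s,a,L_t)\|_1&\le C_P\|K_t-L_t\|_1,\\
|r_t(s,a,K_t)-r_t(s,a,L_t)|&\le C_r\|K_t-L_t\|_1,
\end{align*}
and put $\kappa_t=\sum_{j=0}^t(1+C_P)^j$. For any $R$ and $\epsilon\ge0$, if $(y,z,L)$ is feasible and $f(y,z,L)\le\epsilon^2$, then every $\pi\in\Pi(L)$ satisfies $\Expl(\pi)\le C\epsilon+\epsilon^2$, where
\[
C=Y+\sqrt{2(T+1)}+2\sqrt S\,(r_{\max}+C_r)\sum_{t=0}^T\kappa_t .
\]
\item[(ii)] Let $R\ge R_\star$. For every policy $\pi$ there are $y,z$ such that $(y,z,\Gamma(\pi))$ is feasible and $f(y,z,\Gamma(\pi))=\Expl(\pi)$.
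\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) corresponds to \cite[Theorem 9]{GHZ}, with the corrected bound on $z$. Part (i) implies \cite[Theorem 8]{GHZ}, whose constant is, in our notation,
\[
\sqrt S\,T(T+1)r_{\max}C_P\kappa_T+2\sqrt S\,C_r\sum_{t=0}^T\kappa_t
+S^{3/2}A(T+2)^3r_{\max}+\sqrt{SA(T+1)}+\sqrt T .
\]
Indeed, $\kappa_t=t+1+C_P\sum_{j<t}\kappa_j$ gives $2\sum_t\kappa_t\le(T+1)(T+2)+T(T+1)C_P\kappa_T$. So for $A\ge2$ our $C$ is at most the displayed constant, even after its third term is lowered to $\frac32S(T+1)(T+2)r_{\max}$. For $A=1$ the exploitability is zero.
\end{remark}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Fix a flow $L$ and write $d^\sigma=d^{\sigma,L}$. Summing \eqref{eq:forward} over $a$ gives $A_Ld^\sigma=b$, and hence $\sigma\in\Pi(d^\sigma)$. Conversely, substituting $A_Lx=b$ into the definition of $\Pi(x)$ gives \eqref{eq:forward}. So for every flow $x$,
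\begin{equation}\label{eq:flow}
x=d^\sigma\quad\Longleftrightarrow\quad A_Lx=b\ \text{ and }\ \sigma\in\Pi(x).
\end{equation}
If $A_L^\top y+z=c_L$, taking the inner product with $d^\sigma$ therefore gives
\begin{equation}\label{eq:cost}
V^\sigma(L)=-b^\top y-z^\top d^\sigma .
\end{equation}
In that case, the optimal policies are exactly those that minimize the \emph{cost} $z^\top d^\sigma$.

\medskip\noindent\textit{Part (i).}
All three terms of $f$ vanish. By \eqref{eq:flow}, $L=d^\pi$, which is consistency. The cost of $\pi$ is then $z^\top L=0$. Every cost is nonnegative, so $\pi$ is optimal.

\medskip\noindent\textit{Part (ii).}
By consistency and \eqref{eq:flow}, $A_LL=b$ and $\pi\in\Pi(L)$. Write $y=(v_1,\dots,v_T,-v_0)$ with $v_t\in\mathbb R^S$, and set $v_{T+1}=0$. In coordinates, the equation $A_L^\top y+z=c_L$ reads
\begin{equation}\label{eq:coord}
z_t(s,a)=v_t(s)-q_t(s,a),\qquad
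q_t(s,a):=r_t(s,a,L_t)+\sum_{s'}P_t(s'|s,a,L_t)\,v_{t+1}(s').
\end{equation}
For $t=T,\dots,0$ in turn, define $v_t(s)=\max_aq_t(s,a)$, and define $z$ by \eqref{eq:coord}. Then $z\ge0$, and each $z_t(s,\cdot)$ vanishes at some action. A policy that always takes such an action has cost $0$. Since $\pi$ is optimal, its cost $z^\top L$ is also $0$. Hence $f(y,z,L)=0$.

It remains to check the bounds. The recursion gives $|v_t(s)|\le(T+1-t)r_{\max}$, so $\|y\|_2\le\|y\|_1\le Y$. Adding a constant to the rewards shifts $v_t$ and $q_t$ equally, so in bounding $z$ we may assume $0\le r\le\omega$. Then $0\le v_t(s)\le(T+1-t)\omega$. With $m_t=\min_sv_t(s)$, we have $z_t(s,a)\le v_t(s)-m_{t+1}$. This bound equals $m_t-m_{t+1}$ at one state, and is at most $(T+1-t)\omega$ at the others. One action in each state contributes nothing, and $\sum_t(m_t-m_{t+1})=m_0\le(T+1)\omega$. Therefore
\[
\mathbf 1^\top z\le(A-1)\Bigl((T+1)\omega+(S-1)\frac{(T+1)(T+2)}2\,\omega\Bigr)=R_\star .
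\]
Thus $(y,z,L)$ is feasible, and it is a minimizer because $f\ge0$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

\noindent\textit{Step 1: An equilibrium at which $f$ cannot vanish.}
Call one state the trap and one action safe. Let $\mu_0$ be uniform. For $\delta\in(0,1)$, let $\nu$ give mass $\delta$ to the trap and spread the rest evenly over the other states. The following data do not depend on the flow.
\begin{itemize}
\item At time $0$, in every state, the safe action pays $1$ and the next state has law $\nu$.
\item At times $t\ge1$, outside the trap, the safe action pays $1$ and keeps the state unchanged.
\item In all other cases, the reward is $-1$ and the next state is the trap.
\end{itemize}
Here $r_{\max}=1$ and $\omega=2$, so the hypothesis says $R<R_\star$. Let $\pi$ always take the safe action, and let $L=\Gamma(\pi)$. Every state has positive mass at every time.

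Suppose that $z\ge0$ and $f(y,z,L)=0$. Then \eqref{eq:coord} holds, and $z^\top L=0$ forces $z$ to vanish at the safe action for all $t$ and $s$. This determines $v$. For $t\ge1$, $v_t$ equals $-(T+1-t)$ at the trap and $T+1-t$ elsewhere, while $v_0\equiv T+1-2\delta T$. For each of the other $A-1$ actions,
\[
z_t(s,a)=
\begin{cases}
2(T+1)-2\delta T,& t=0,\\
2(T+1-t),& t\ge1,\ s\text{ is not the trap},\\
0,& t\ge1,\ s\text{ is the trap}.
\end{cases}
\]
This $z$ is nonnegative and has $z^\top L=0$, so $(\pi,L)$ is a Nash equilibrium by \eqref{eq:cost}. However,
\[
\mathbf 1^\top z=R_\star-2\delta(A-1)ST,
\]
which exceeds $R$ when $\delta$ is small. (For example, $S=A=5$, $T=1$ and $\delta=1/5$ give $\mathbf 1^\top z=104$, whereas $R_0=100$.) Fix such a $\delta$. By compactness, the minimum $\gamma$ of $f(\cdot,\cdot,L)$ over feasible $(y,z)$ is positive.

\medskip\noindent\textit{Step 2: A feasible point with a smaller value.}
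The matrix $A_L$ does not depend on the flow, and $A_LL=b$. So we can choose a flow $L'$ near $L$ with $L'_t\ne L_t$ for all $t$ and $\|A_{L'}L'-b\|_2^2<\gamma$. Multiply each reward $r_t(s,a,\xi)$ by the smooth function
\[
\frac{\|\xi-L'_t\|_2^2}{\|\xi-L'_t\|_2^2+\|\xi-L_t\|_2^2}\in[0,1].
\]
This changes neither $r_{\max}$ nor the data at $L$. Hence $(\pi,L)$ remains an equilibrium, and $f(y,z,L)\ge\gamma$ for all feasible $(y,z)$. But now $c_{L'}=0$, so $f(0,0,L')=\|A_{L'}L'-b\|_2^2<\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

For part (ii), take $L=\Gamma(\pi)$ and construct $y,z$ as in Section \ref{sec:proofmain}. The construction and the bounds did not use the optimality of $\pi$. The first two terms of $f$ vanish. Since the least cost is $0$, \eqref{eq:cost} gives $z^\top L=\max_\sigma V^\sigma(L)-V^\pi(L)$, as required.

For part (i), let $K=\Gamma(\pi)$, fix a policy $\sigma$, and put $d=d^{\sigma,L}$.

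\medskip\noindent\textit{Step 1: The inner product.}
Let $e=A_L^\top y+z-c_L$. Each term of $f$ is at most $\epsilon^2$. Also $A_Ld=b$, $z^\top d\ge0$, and $\|L-d\|_2^2\le\|L\|_2^2+\|d\|_2^2\le2(T+1)$. Therefore
\begin{equation}\label{eq:gap}
c_L^\top(L-d)=y^\top(A_LL-b)+z^\top L-z^\top d-e^\top(L-d)
\le Y\epsilon+\epsilon^2+\sqrt{2(T+1)}\,\epsilon .
\end{equation}

\medskip\noindent\textit{Step 2: Passing from $L$ to $K$.}
Let $(\tau,x)$ be either $(\pi,L)$ or $(\sigma,d)$, and put $u=d^{\tau,K}$. In both cases, each block of $A_Lx-b$ has $\ell_1$-norm at most $\sqrt S\epsilon$. Moreover $\tau\in\Pi(x)\cap\Pi(u)$, so $\|u_t-x_t\|_1=\|Zu_t-Zx_t\|_1$. In particular $\|u_0-x_0\|_1\le\sqrt S\epsilon$. The decomposition
\[
Zu_{t+1}-Zx_{t+1}=W_t^K(u_t-x_t)+(W_t^K-W_t^L)x_t+(W_t^Lx_t-Zx_{t+1})
\]
gives
\[
\|u_{t+1}-x_{t+1}\|_1\le\|u_t-x_t\|_1+C_P\|K_t-L_t\|_1+\sqrt S\epsilon .
\]
In the first case $u=K$. Since $\kappa_{t+1}=(1+C_P)\kappa_t+1$, induction yields $\|K_t-L_t\|_1\le\kappa_t\sqrt S\epsilon$, an estimate also found in the proof of \cite[Theorem 8]{GHZ}. Inserting it into the same recursion yields $\|u_t-x_t\|_1\le\kappa_t\sqrt S\epsilon$ in the second case too. In both cases, then,
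\[
|V^\tau(K)+c_L^\top x|\le|c_K^\top(u-x)|+|(c_K-c_L)^\top x|
\le D:=(r_{\max}+C_r)\sqrt S\,\epsilon\sum_{t=0}^T\kappa_t .
\]
Together with \eqref{eq:gap}, this gives
\[
V^\sigma(K)-V^\pi(K)\le c_L^\top(L-d)+2D\le C\epsilon+\epsilon^2 .
\]
Maximizing over $\sigma$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BHZ}
E.~Bayraktar, A.~Hu and Y.~Zhang.
Characterization of mean field equilibria via stochastic duality.
arXiv:2612.22641, 2026.

\bibitem{Bellman}
R.~Bellman.
\emph{Dynamic Programming}.
Princeton University Press, 1957.

\bibitem{FSTV}
J.~A. Filar, T.~A. Schultz, F.~Thuijsman and O.~J. Vrieze.
Nonlinear programming and stationary equilibria in stochastic games.
\emph{Mathematical Programming}, 50:227--237, 1991.

\bibitem{GHZ}
X.~Guo, A.~Hu and Junzi Zhang.
MF-OMO: An optimization formulation of mean-field games.
arXiv:2206.09608, 2022.

\bibitem{GHZZ}
X.~Guo, A.~Hu, Jiacheng Zhang and Y.~Zhang.
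Continuous-time mean field games: a primal-dual characterization.
arXiv:2503.01042, 2025.

\bibitem{GL}
X.~Guo and M.~Lauri\`ere.
Optimization frameworks \& learning algorithms for discrete-time mean field games.
arXiv:2611.01754, 2026.

\bibitem{HMC}
M.~Huang, R.~P. Malham\'e and P.~E. Caines.
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\emph{Communications in Information and Systems}, 6(3):221--252, 2006.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
Mean field games.
\emph{Japanese Journal of Mathematics}, 2(1):229--260, 2007.

\bibitem{Manne}
A.~S. Manne.
Linear programming and sequential decisions.
\emph{Management Science}, 6(3):259--267, 1960.

\bibitem{NHR}
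A.~Y. Ng, D.~Harada and S.~Russell.
Policy invariance under reward transformations: theory and application to reward shaping.
In \emph{International Conference on Machine Learning}, 1999.

\bibitem{Puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\end{thebibliography}

\end{document}
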